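# Optimal Conditional Gradient Rates for Nonparametric Estimation of Logit Mixing Distributions

Claude

*Autonomous unpublished manuscript*

Jagabathula, Subramanian and Venkataraman estimate the mixing distribution of a mixture of logit models with the conditional gradient algorithm, and prove an $O(1/k)$ rate for the squared and log-likelihood losses. We show that moving the point at which the gradient is evaluated improves both rates to $O(k^{-D/(D-1)})$, where $D\ge3$ is the number of product features. For the squared loss, the constant depends only on $D$ and the largest offer-set size $m$. For the log-likelihood loss, it also depends on a lower bound for the optimal fitted probabilities. The features and taste vectors are unrestricted, and no method that adds one customer type per iteration has a better exponent. Without the lower bound on probabilities, we show that the optimal log-likelihood rate is $\Theta(\log(1+m/k))$.

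*Key words*: mixture of logit, conditional gradient, oracle complexity, small ball probabilities

## 1. Introduction

A mixture of logit models describes demand through a distribution over customer types. Jagabathula, Subramanian and Venkataraman (2020), hereafter JSV, fit this distribution without parametric assumptions using the fully corrective conditional gradient (CG) algorithm. Their Theorem 1 bounds the optimality gap after $k$ iterations by
$$\frac{4}{k+2}\ \text{ (squared loss)},\qquad \frac{4}{\xi_{\min}^2(k+\kappa)}\ \text{ (log-likelihood loss, $k$ large)}.\tag{1}$$
Here $\kappa$ is a constant, and $\xi_{\min}$ is a lower bound on the fitted probabilities that can be exponentially small in the number of sales.

Each iteration solves one non-convex subproblem and adds one type, so $k$ measures both the work done and the size of the model. In applications $k$ is in the tens, while there may be tens of thousands of observations. We therefore ask for the best rate whose constant does not grow with the data set.

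**Summary of key results.**

1. *A faster rate for both losses.* We keep JSV's support finding and proportions update steps, but evaluate the gradient at a central mixture of the types found so far. This raises the exponent in (1) from $1$ to $D/(D-1)$ when $D\ge3$. It also replaces $\xi_{\min}$ by any lower bound on the *optimal* fitted probabilities (Theorem 1).
2. *Optimality.* For either loss, there are data sets on which no mixture of $k$ types does better by more than a constant factor (Theorem 2).
3. *The rate without a lower bound.* A simpler query rule gives a log-likelihood gap of at most $\log(1+2m/(k+2))$ on every data set. This is optimal up to an absolute constant (Theorem 3).

## 2. Relevant literature

**Conditional gradient algorithms.** The first bound in (1) follows from Jaggi (2013). For the log-likelihood, the best general bound we know is that of Zhao and Freund (2023). In our normalization it is $O(N/(N_{\min}k))$ after a burn-in, where $N$ is the total sales and $N_{\min}$ is the smallest positive count. Li et al. (2026) prove an $O(1/k)$ rate with data-dependent constants for a particle method in binary logit mixtures with bounded parameters. They obtain faster rates when the true mixing distribution is finite and regular.

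Faster CG rates are known under curvature of the feasible set (Pokutta 2026) or nondegeneracy of the solution (Bredies et al. 2024). We assume neither. The center-of-gravity method (Levin 1965, Newman 1965) converges linearly, but its iteration bound is proportional to the ambient dimension, here the number of observations. Our centered rule is a Gaussian-weighted form of that method. Central and smoothed queries are also established ideas in column generation (Goffin and Vial 2002, Wentges 1997).

**Sparse approximation.** Li and Barron (1999) obtain an $O(1/k)$ log-likelihood gap using a nonlinear subproblem and bounded density ratios. Makovoz (1996) proves that sparse approximants exist at a rate set by covering numbers. With the Vapnik–Chervonenkis (VC) covering bound for logit types, that rate is $k^{-1-1/D}$, which is slower than ours.

For sigmoidal networks with a bias term under Lebesgue measure, the exponent $D/(D-1)$ is known to be sharp (Makovoz 1996, Siegel and Xu 2024). The orthogonal greedy algorithm attains such rates using signed coefficients (Siegel and Xu 2022), which do not define a mixing distribution. These are the closest results to Theorems 1 and 2. Our contribution is to reach this exponent for arbitrary features and offer-sets, with probability weights, using $O(k)$ linear minimizations.

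Our proofs draw on the link between convex hulls and Gaussian small balls (Kuelbs and Li 1993), on chaining with Šidák's inequality (Talagrand 1993), and on the Fourier method in discrepancy theory (Beck and Chen 1987).

## 3. Problem Setup and Formulation

In period $t\in[T]$, a set $S_t$ of at most $m$ products is offered, where $m\ge2$. Product $j\in S_t$ has features $z_{jt}\in\mathbb R^D$ and sells $N_{jt}$ units. Let $N_t=\sum_jN_{jt}>0$, $N=\sum_tN_t$, $y_{jt}=N_{jt}/N_t$ and $M=\sum_t|S_t|$. A taste vector $\omega\in\mathbb R^D$ gives the choice probabilities
$$f_{jt}(\omega)=\frac{\exp(\omega^\top z_{jt})}{\sum_{l\in S_t}\exp(\omega^\top z_{lt})}.$$
A *type* is an element of $\overline{\mathcal P}$, the closure of $\{f(\omega)\}$ in $\mathbb R^M$. The estimator minimizes, over $\mathcal G=\operatorname{conv}\overline{\mathcal P}$, one of
$$\mathsf{SQ}(g)=\frac12\sum_t\frac{N_t}{N}\sum_{j\in S_t}(g_{jt}-y_{jt})^2,\qquad \mathsf{NLL}(g)=-\sum_{i\in I}p_i\log g_i .$$
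Here $I$ is the set of pairs $i=(j,t)$ with $N_{jt}>0$, and $p_i=N_{jt}/N$.

The optimal values are $\mathsf{SQ}^*$ and $\mathsf{NLL}^*$. A minimizer $g^*$ of $\mathsf{NLL}$ is unique on $I$, and we set $\xi^*=\min_{i\in I}g_i^*$. JSV's constant satisfies $\xi_{\min}\le\xi^*$.

Given positive weights $w_t$ summing to one, we use the inner product $\langle u,v\rangle=\sum_tw_t\sum_ju_{jt}v_{jt}$. Norms, gradients and standard Gaussian vectors all refer to it. The default weights are $w_t=N_t/N$, for which $\mathsf{SQ}(g)=\frac12\|g-y\|^2$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

## 4. Conditional gradient algorithm with a movable query

**Algorithm 1** (for a convex loss $\phi$). Start with the uniform type $g^{(0)}=f(0)$ and the pool $F=\{g^{(0)}\}$. For $k=1,2,\dots$:

1. Choose $x^{(k)}\in\operatorname{conv}F$. *(query step)*
2. Add to $F$ a type $f^{(k)}\in\arg\min_{f\in\overline{\mathcal P}}\langle\nabla\phi(x^{(k)}),f\rangle$. *(support finding step)*
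3. Let $g^{(k)}$ minimize $\phi$ over $\operatorname{conv}F$. *(proportions update step)*

JSV take $x^{(k)}=g^{(k-1)}$. We study two other rules.

**The centered rule.** Let $\phi$ be convex and $L$-smooth on $\mathbb R^M$, and rescale it so that $L=1$. The rule maintains a scale $s$, initially $1$. Write $h_F(u)=\max_{f\in F}\langle u,f\rangle$. For $v\in\mathbb R^M$, let $\mu_{F,v}$ be the distribution with density proportional to
$$\exp\left\{\big(\langle u,v\rangle-h_F(u)-\tfrac12\|u\|^2\big)/s^2\right\},$$
and let $\bar u(v)$ be its mean.

Put $v_x=x-\nabla\phi(x)$. The query is any $x\in\operatorname{conv}F$ with
$$\bar u(v_x)=-\nabla\phi(x).\tag{2}$$
Let $U\sim\mu_{F,v_x}$, where $F$ is the pool before $f^{(k)}$ is added. The iteration is a *cut* if
$$\langle\bar u(v_x),f^{(k)}\rangle\ge\mathbb E\,h_F(U)+s^2.\tag{3}$$
After any iteration that is not a cut, $s$ is halved.

**The anchored rule.** For $\phi=\mathsf{NLL}$, take
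$$x^{(k)}=(1-\beta_k)g^{(k-1)}+\beta_kg^{(0)},\qquad\beta_k=\frac{m}{k+1+2m}.$$

### 4.1. Implementation Details

**Finding the center.** Integration by parts gives $v-\bar u(v)=\int\nabla h_F\,d\mu_{F,v}\in\operatorname{conv}F$. Hence $x\mapsto v_x-\bar u(v_x)$ maps $\operatorname{conv}F$ continuously into itself. By Brouwer's theorem it has a fixed point, which solves (2). For $\mathsf{SQ}$ we have $v_x=y$, so the query is $y-\bar u(y)$.

The center requires log-concave integration over the span of $F$, but no search over taste vectors. Like JSV, we count support finding steps and treat the other steps as exact.

**Centering the log-likelihood.** Since $\mathsf{NLL}$ is not smooth, we use two passes. Fix $0<\xi\le\xi^*$. Let $\ell(a)=-\log a$ for $a\ge\xi/4$, continued by its tangent line below $\xi/4$.

1. Run $k$ centered iterations on $\phi_1(g)=\sum_ip_i\ell(g_i)$, obtaining $g'$.
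2. Let $p'$ be $p$ conditioned on $X=\{i\in I:g_i'<\xi/2\}$, with $p'=p$ if $X$ is empty. Run $k$ centered iterations on
$$\phi_2(g)=\phi_1(g)+\sum_ip_i'(1-g_i/\xi)_+^2$$
with weights $w_t=\frac12\sum_j(p_{jt}+p'_{jt})$, obtaining $g''$.

The output $\hat g^{(k)}$ minimizes $\mathsf{NLL}$ over mixtures of the at most $2k+1$ types in the two pools. Both $\phi_1$ and $\phi_2$ are $32\xi^{-2}$-smooth in their respective norms.

## 5. Theoretical analysis of the estimator

Let $d=D-1$ if $D\ge3$, and let $d$ be any number greater than $1$ if $D\le2$. The letters $C,c$ denote positive constants that depend only on $m,D,d$ and may change from line to line.

### 5.1. Convergence rate of the estimator

**THEOREM 1 (Faster convergence).** *For every data set, every $k\ge1$ and every $0<\xi\le\xi^*$, the centered rule satisfies*
$$\mathsf{SQ}(g^{(k)})-\mathsf{SQ}^*\le\frac{C}{k^{1+1/d}},\qquad\mathsf{NLL}(\hat g^{(k)})-\mathsf{NLL}^*\le\frac{C}{\xi^2\,k^{1+1/d}}.$$

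The choice $\xi=\xi_{\min}$ is always admissible, so both exponents in (1) improve with no added assumption. The proof is in Appendix A.3. It rests on a result for all smooth losses.

**PROPOSITION 1.** *If $\phi$ is convex and $L$-smooth on $\mathbb R^M$ for some weights $w$, the centered rule gives $\phi(g^{(k)})-\min_{\mathcal G}\phi\le CLk^{-1-1/d}$ for all $k\ge1$.*

The proof (Appendix A.2) tracks a Gaussian smoothing of the best loss attainable from the pool. A cut lowers this potential by a multiple of $s^2$. Any other iteration shows that the potential is at most the optimal loss plus $s^2$. The smoothing error is controlled by the following property of logit types.

**PROPOSITION 2 (Small balls).** *For all features and weights, a standard Gaussian vector $\zeta$ satisfies*
$$\mathbb P\Big(\sup_{f\in\overline{\mathcal P}}|\langle\zeta,f\rangle|\le\eta\Big)\ge\exp(-C\eta^{-2d})\qquad\text{for }0<\eta\le1.$$

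Although $\omega$ has $D$ coordinates, only its direction contributes to the exponent. On a cone of taste vectors that rank an offer-set in the same way, the choice probabilities have integrable mixed derivatives, and their contribution is small. The main cost comes from changes of ranking. These occur along hyperplanes in the $(D-1)$-dimensional space of directions. Appendix A.1 gives the proof.

### 5.2. Optimality of the rate

**THEOREM 2 (Lower bound).** *For each $D\ge2$ there is $c_D>0$ with the following property. For every $k\ge1$, there is a data set with $m=2$ and $\xi^*\ge1/(2D)$ on which every mixture of at most $k$ types has optimality gap at least $c_Dk^{-D/(D-1)}$, for both losses.*

Thus the dependence on $k$ in Theorem 1 is optimal for every $D\ge3$. For $D=2$ it is optimal up to an arbitrarily small loss in the exponent. The proof is in Appendix A.4.

### 5.3. The log-likelihood rate without a lower bound

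Some dependence on $\xi$ in Theorem 1 is unavoidable, because a different rate is optimal without it.

**THEOREM 3 (Uniform log-likelihood rate).**

*(a) For every data set and every $k\ge0$, the anchored rule satisfies*
$$\mathsf{NLL}(g^{(k)})-\mathsf{NLL}^*\le\log\Big(1+\frac{2m}{k+2}\Big).$$

*(b) For all $m\ge2$ and $k\ge1$, there is a data set with $D\le3$ on which every mixture $g$ of at most $k$ types satisfies*
$$\mathsf{NLL}(g)-\mathsf{NLL}^*\ge\frac16\log\Big(1+\frac{m}{12k}\Big).$$

Part (a) replaces JSV's factor $\xi_{\min}^{-2}$, and Zhao and Freund's factor $N/N_{\min}$, by the offer-set size. The proof is in Appendix A.5.

## 6. Extension: panel data

The proof of Theorem 3(a) uses only that $0\le f\le m\,g^{(0)}$ for every type $f$. It therefore applies to any mixture likelihood, with $m$ replaced by any constant for which this domination holds. In JSV's panel formulation, if each customer makes at most $b$ choices, the uniform type gives the constant $m^b$. The gap is then at most $\log(1+2m^b/(k+2))$, whatever the number of customers.

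## 7. Conclusions

For $D\ge3$, the best rate that is uniform in the size of the data is $k^{-D/(D-1)}$ for the squared loss. The same holds for the log-likelihood when the optimal probabilities are bounded below. Otherwise the best log-likelihood rate is $\log(1+m/k)$.

We have not optimized the constant in Theorem 1 or studied the effect of computing centers by sampling. We also leave open whether the original query $x^{(k)}=g^{(k-1)}$ attains the faster rate.

## Appendix A: Proofs of theoretical results

We use three published results.

- **Šidák's inequality** (Šidák 1967). For centered jointly Gaussian variables $Y_i$, we have $\mathbb P(|Y_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|Y_i|\le t_i)$.
- **Grünbaum's inequality** (Lovász and Vempala 2007). Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$.
- **Hierarchical cuttings** (Chazelle 1993, as formulated by Matoušek 1993). For each $q$ there is $\rho>1$ such that any $n$ hyperplanes in $\mathbb R^q$ admit nested subdivisions of $\mathbb R^q$ into possibly unbounded simplices, at levels $r=0,\dots,J$ with $\rho^J\ge n$. Level $0$ is $\mathbb R^q$. Level $r$ has $O_q(\rho^{rq})$ cells, each crossed by at most $n\rho^{-r}$ hyperplanes.

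A hyperplane *crosses* a cell if the cell has points strictly on both sides. We intersect the closed cells with a fixed bounded simplex, obtaining polytopes with at most $V=V(q)$ vertices. In this form the statement also holds for repeated or degenerate hyperplanes: perturb them, and pass to a subsequence along which all vertices converge.

### A.1. Proof of Proposition 2: Small balls

We may assume $D\ge2$, by adding a zero feature. By continuity it suffices to consider the types $f(\omega)$.

**Step 1: subdividing the directions.** Every $\omega$ lies in the cone over one of the $2^D$ facets of the $\ell_1$ unit sphere. On each facet, take a hierarchical cutting of the hyperplanes $\omega^\top(z_{jt}-z_{lt})=0$, for $j,l\in S_t$. Omit pairs whose utility difference is constant on the facet. Give the hyperplanes of period $t$ multiplicity $2\lceil w_t/\min_{t'}w_{t'}\rceil$. In total, level $r$ has at most $C\rho^{r(D-1)}\le C\rho^{rd}$ cells.

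Call period $t$ *settled* on a cell if none of its hyperplanes crosses that cell. The multiplicities are proportional to $w_t$ within a factor of two, so the periods unsettled on a level-$r$ cell have total weight at most $2m^2\rho^{-r}$. At level $J$ the crossing numbers are even and at most one, so every period is settled.

Let $A_\Delta$ be the set of periods settled on $\Delta$ but not on its parent. At level $0$, take all settled periods. For a level-$r$ cell,
$$\sum_{t\in A_\Delta}w_t\le C\rho^{-r}.\tag{4}$$
Along any chain $\Delta_0\supseteq\dots\supseteq\Delta_J$, the sets $A_{\Delta_r}$ partition $[T]$.

**Step 2: an integral representation.** Let $\theta_1,\dots,\theta_V$ be the vertices of $\Delta$, repeated if necessary. A point in the cone over $\Delta$ is $\omega=\sum_i\lambda_i\theta_i$ with $\lambda\ge0$.

If $t$ is settled on $\Delta$, some product $j_0$ has the highest utility throughout $\Delta$. Put $c_{l,i}=\theta_i^\top(z_{j_0t}-z_{lt})\ge0$. Then
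$$f_{jt}(\omega)=P_j(\lambda):=\frac{e^{-\lambda^\top c_j}}{\sum_le^{-\lambda^\top c_l}}\le e^{-\lambda^\top c_j},\qquad\partial_iP_j=-c_{j,i}P_j+\sum_lc_{l,i}P_lP_j.$$

For $B\subseteq[V]$, write $\partial_B=\prod_{i\in B}\partial_i$. By induction on $|B|$, the derivative $\partial_BP_j$ is a signed sum of at most $C$ terms $\Pi\cdot\prod_{i\in B}c_{l_i,i}$. Here $\Pi$ is a product of the functions $P_l$ in which every $P_{l_i}$ occurs at least once. Each such term is at most
$$\prod_{i\in B}c_{l_i,i}\,e^{-\lambda_ic_{l_i,i}},$$
whose integral over $[0,\infty)^B$ is at most one.

For $x\in[-1,\infty)^V$, define $\psi_{jt}(x)=(\partial_BP_j)(x_+)$, where $B=\{i:x_i>0\}$. The fundamental theorem of calculus in each variable gives
$$f_{jt}(\omega)=\int_{\prod_i[-1,\lambda_i]}\psi_{jt},\qquad\int|\psi_{jt}|\le C.$$

For a Borel set $E$, let $\nu_\Delta(E)\in\mathbb R^M$ have entries $\int_E\psi_{jt}$ for $t\in A_\Delta$, and zero entries elsewhere. Ignore cells with $A_\Delta=\emptyset$. Let $\pi_\Delta$ be the probability measure with density proportional to $\sum_{t\in A_\Delta}w_t\sum_j|\psi_{jt}|$. Since $(\int_E\psi_{jt})^2\le C\int_E|\psi_{jt}|$, inequality (4) yields
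$$\|\nu_\Delta(E)\|^2\le C\rho^{-r}\pi_\Delta(E).\tag{5}$$

**Step 3: dyadic boxes.** The marginals of $\pi_\Delta$ are continuous. For each $a\ge1$, split each axis at its dyadic quantiles into $2^a$ intervals of marginal mass $2^{-a}$. Products of these intervals are *boxes* of shape $\mathbf a=(a_1,\dots,a_V)$. Write $|\mathbf a|=\sum_ia_i$.

Each box of shape $\mathbf a$ has mass at most $2^{-\max_ia_i}\le2^{-|\mathbf a|/V}$, and these masses sum to one. Hence, for $b>1$,
$$\sum_{E\text{ of shape }\mathbf a}\pi_\Delta(E)^b\le2^{-(b-1)|\mathbf a|/V}.\tag{6}$$

Expand the marginal mass of each $[-1,\lambda_i]$ in binary. This shows that $\prod_i[-1,\lambda_i]$ is, up to a $\pi_\Delta$-null set, a disjoint union of boxes with at most one of each shape. By Steps 1 and 2, every $f(\omega)$ is therefore a convergent sum of vectors $\nu_\Delta(E)$, with at most one vector for each pair $(r,\mathbf a)$.

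**Step 4: chaining.** Define the real number $r_0$ by $\rho^{-r_0}=\eta^2$, and set
$$t_{r,\mathbf a}=c\,\eta\,(1+|r-r_0|)^{-2}|\mathbf a|^{-V-1},$$
with $c$ small enough that $\sum_{r,\mathbf a}t_{r,\mathbf a}\le\eta$. By Step 3, the desired event occurs whenever $|\langle\zeta,\nu_\Delta(E)\rangle|\le t_{r,\mathbf a}$ for all cells and boxes.

For each $b>0$, a standard normal $Y$ satisfies $-\log\mathbb P(|Y|\le x)\le C_bx^{-2b}$ for all $x>0$. Apply Šidák's inequality, which extends to countable families by a limit. By (5) and (6), for any $b>1$, level $r$ contributes to the negative log-probability at most
$$C_b\,\rho^{rd}\sum_{\mathbf a}\Big(\frac{\rho^{-r}}{t_{r,\mathbf a}^2}\Big)^b2^{-(b-1)|\mathbf a|/V}\le C_b\,\eta^{-2d}\rho^{(r-r_0)(d-b)}(1+|r-r_0|)^{4b}.$$
Take $b=(1+d)/2\in(1,d)$ for $r\le r_0$, and $b=d+1$ for $r>r_0$. The terms decay geometrically in $|r-r_0|$, so their sum is at most $C\eta^{-2d}$. $\square$

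### A.2. Proof of Proposition 1

Take $L=1$. Write $\phi^*=\min_{\mathcal G}\phi$, $\phi_F=\min_{\operatorname{conv}F}\phi$ and $n_s=s^{-2d/(2d+1)}$. Define
$$W_F(v)=s^2\log\mathbb E\exp\left\{\big(\langle s\zeta,v\rangle-h_F(s\zeta)\big)/s^2\right\}.$$
This function is convex in $v$, with gradient $\bar u(v)$.

**Claim 1.** $-Cs^2n_s\le W_F(v)-\frac12\operatorname{dist}(v,\operatorname{conv}F)^2\le0$.

Let $g$ be the projection of $v$ onto $\operatorname{conv}F$, and put $e=v-g$. Then $h_F(e)=\langle e,g\rangle$. The upper bound follows from $h_F(s\zeta)\ge\langle s\zeta,g\rangle$.

For the lower bound, shift the Gaussian variable from $s\zeta$ to $e+s\zeta$, and use $h_F(e+s\zeta)\le h_F(e)+s\,h_F(\zeta)$. This gives
$$W_F(v)\ge\tfrac12\|e\|^2+s^2\log\mathbb E\exp\left\{\big(\langle\zeta,g\rangle-h_F(\zeta)\big)/s\right\}.$$
By Proposition 2, the last term is at least $-2s\eta-Cs^2\eta^{-2d}$. Taking $\eta=s^{1/(2d+1)}$ proves the claim.

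Now put $a_x=\phi(x)-\frac12\|\nabla\phi(x)\|^2$, and define the potential
$$\Psi(F)=\inf_{x\in\mathbb R^M}\{a_x+W_F(v_x)\}.$$
Smoothness gives $\phi(g)\le a_x+\frac12\|g-v_x\|^2$, with equality at $x=g$. Claim 1 therefore implies
$$\phi_F-Cs^2n_s\le\Psi(F)\le\phi_F.\tag{7}$$

**Claim 2.** The query $x$ attains the infimum defining $\Psi(F)$.

Every convex $1$-smooth function satisfies
$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\tfrac12\|\nabla\phi(x')-\nabla\phi(x)\|^2.$$
This rearranges to $a_{x'}\ge a_x+\langle\nabla\phi(x),v_{x'}-v_x\rangle$. By convexity of $W_F$ and (2), we also have $W_F(v_{x'})\ge W_F(v_x)-\langle\nabla\phi(x),v_{x'}-v_x\rangle$. Adding the two inequalities proves the claim.

Below, let $f=f^{(k)}$ and $\bar u=\bar u(v_x)=-\nabla\phi(x)$.

**Claim 3.** After a cut, $\Psi(F\cup\{f\})\le\Psi(F)-s^2/3$.

Let $Z=h_F(U)+s^2\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. The pair $(U,Z)$ has density proportional to
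$$\mathbf 1\{z\ge h_F(u)\}\exp\left\{\big(\langle u,v_x\rangle-z-\tfrac12\|u\|^2\big)/s^2\right\},$$
which is log-concave. By (3), its mean lies in the half-space $\{z\le\langle u,f\rangle\}$. Grünbaum's inequality gives
$$\exp\left\{\big(W_{F\cup\{f\}}(v_x)-W_F(v_x)\big)/s^2\right\}=\mathbb P(Z\ge\langle U,f\rangle)\le1-1/e.$$
Since $\log(1-1/e)<-1/3$, the claim follows from Claim 2.

**Claim 4.** If the iteration is not a cut, then $\phi_F-\phi^*\le Cs^2n_s$.

The relative entropy of $\mu_{F,v_x}$ with respect to the law of $s\zeta$ equals
$$\big(\langle\bar u,v_x\rangle-\mathbb Eh_F(U)-W_F(v_x)\big)/s^2.$$
It is at least $\|\bar u\|^2/(2s^2)$, as for any distribution with mean $\bar u$. Using $v_x=x+\bar u$ and the failure of (3), we obtain
$$\Psi(F)\le\phi(x)+\langle\bar u,x\rangle-\mathbb Eh_F(U)\le\phi(x)+\langle\nabla\phi(x),f-x\rangle+s^2\le\phi^*+s^2.$$
The last step uses convexity and the optimality of $f$. The claim follows from (7) and $n_s\ge1$.

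**Counting iterations.** Call the iterations with a given value of $s$ a *phase*. By Claim 4, every phase with $s<1$ starts with gap at most $Cs^2n_s$. The same bound holds for $s=1$ after the first iteration, because $x^{(1)}=g^{(0)}$ and
$$\phi(f^{(1)})\le\phi^*+\tfrac12\|f^{(1)}-g^{(0)}\|^2\le\phi^*+1.$$

By (7), the potential then stays within $Cs^2n_s$ of $\phi^*$ for the rest of the phase. By Claim 3, the phase has at most $Cn_s$ iterations. The numbers $n_s$ grow geometrically from phase to phase, so an iteration $k$ in phase $s$ satisfies $k\le Cn_s$. Its gap is at most
$$Cs^2n_s=Cn_s^{-1-1/d}\le Ck^{-1-1/d}.\qquad\square$$

### A.3. Proof of Theorem 1: Faster convergence

The squared loss is $1$-smooth, so Proposition 1 applies directly.

For the log-likelihood, $\phi_1$ is convex and agrees with $\mathsf{NLL}$ near $g^*$. The extra term in $\phi_2$ is nonnegative and vanishes at $g^*$. Hence $g^*$ minimizes both functions over $\mathcal G$, with value $\mathsf{NLL}^*$. By Proposition 1,
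$$\phi_1(g')\le\mathsf{NLL}^*+\varepsilon,\qquad\phi_2(g'')\le\mathsf{NLL}^*+\varepsilon,\qquad\text{where }\varepsilon=C\xi^{-2}k^{-1-1/d}.$$
If $\varepsilon>1/2$, the result follows from $\mathsf{NLL}(g^{(0)})\le\log m$. So assume $\varepsilon\le1/2$.

First-order optimality of $g^*$ gives
$$\sum_ip_i\big[\ell(g_i')-\ell(g_i^*)-\ell'(g_i^*)(g_i'-g_i^*)\big]\le\varepsilon.$$
Every bracket is nonnegative. For $i\in X$ we have $g_i'<g_i^*/2$, so the bracket is at least its value at $g_i^*/2$, which is $\log2-\frac12>\frac16$. Thus $p(X)\le6\varepsilon$.

The extra term in $\phi_2(g'')$ is at most $\varepsilon$, so $p'\{i:g_i''<\xi/2\}\le4\varepsilon$. Therefore $\bar g=(g'+g'')/2$ is at least $\xi/4$ outside a set $X'$ with $p(X')\le24\varepsilon^2$. By convexity, $\phi_1(\bar g)\le\mathsf{NLL}^*+\varepsilon$.

Let $\tilde g=(1-\varepsilon)\bar g+\varepsilon g^{(0)}$. Outside $X'$ we have $-\log\tilde g_i\le\ell(\bar g_i)+2\varepsilon$. On $X'$ we have $-\log\tilde g_i\le\log(m/\varepsilon)$ and $\ell(\bar g_i)\ge0$. Hence
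$$\mathsf{NLL}(\hat g^{(k)})\le\mathsf{NLL}(\tilde g)\le\mathsf{NLL}^*+3\varepsilon+24\varepsilon^2\log(m/\varepsilon)\le\mathsf{NLL}^*+C\varepsilon.\qquad\square$$

### A.4. Proof of Theorem 2: Lower bound

Let $q=D-1$ and $\Lambda(a)=1/(1+e^{-a})$. Let $\Sigma$ be the probability simplex in $\mathbb R^D$. Let $Q^*$ put half its mass uniformly on $\Sigma$ and half uniformly on its vertices. Draw $v$ uniformly from the unit sphere of $\mathbf 1^\perp$, and $r$ independently and uniformly from $[-1,1]$.

**Step 1: discrepancy.** We show that every distribution $Q$ on at most $k$ points of $\Sigma$ satisfies
$$\mathbb E_{v,r}\Big[\big((Q-Q^*)\{\theta:v^\top\theta>r\}\big)^2\Big]\ge ck^{-1-1/q}.\tag{8}$$
This is a weighted form of the half-space bound of Alexander (1990).

Project onto $\mathbf 1^\perp\cong\mathbb R^q$, and put $\mu=Q-Q^*$. The function $r\mapsto\mu\{v^\top\theta>r\}$ vanishes outside $[-1,1]$. Its Fourier transform at $a$ has modulus $|\hat\mu(av)|/|a|$. By Plancherel's theorem and polar coordinates, the left side of (8) is a constant multiple of $\int|\hat\mu(\chi)|^2|\chi|^{-q-1}d\chi$.

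The simplex contains $2k$ disjoint open cubes of side $ck^{-1/q}$, and at least $k$ of them have no $Q$-mass. Let $\varphi$ be the sum of rescaled copies of a fixed nonnegative smooth bump of height one, placed in $k$ such cubes. Then $|\int\varphi\,d\mu|\ge c$, while
$$\int|\hat\varphi|^2|\chi|^{q+1}d\chi\le C\|\varphi\|_2\|\nabla^{q+1}\varphi\|_2\le Ck^{1+1/q}.$$
Fourier inversion and the Cauchy–Schwarz inequality now give (8).

**Step 2: from half-spaces to logit types.** Describe a binary offer-set by its feature difference $z$, so that the first product is chosen with probability $\Lambda(\omega^\top z)$. Draw $z$, and define a target share $y(z)$, as follows.

- With probability $1/2$, take a uniformly chosen coordinate vector $z=e_i$, with $y(z)=1$.
- Otherwise take $z=R(v-r\mathbf 1)$, with $y(z)=Q^*\{v^\top\theta>r\}$. The constant $R$ is chosen below.

Let $g(z)$ be a mixture of at most $k$ functions $\Lambda(\omega^\top z)$, and put $\mathcal L=\mathbb E(g(z)-y(z))^2$. Let $\alpha$ be the mass of the components having some coordinate $\omega_i\le1$. Then $\sum_i(1-g(e_i))\ge\alpha/4$, so $\alpha\le C\sqrt{\mathcal L}$.

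For every other component, $\theta=\omega/(\mathbf 1^\top\omega)$ lies in $\Sigma$. On offer-sets of the second kind,
$$\big|\Lambda(\omega^\top z)-\mathbf 1\{v^\top\theta>r\}\big|\le e^{-R|v^\top\theta-r|},$$
and the right side has $L^2$ norm at most $R^{-1/2}$.

Form $Q$ from these points $\theta$, sending the excluded components to arbitrary points of $\Sigma$. By (8) and the triangle inequality,
$$ck^{-(1+1/q)/2}\le C\sqrt{\mathcal L}+R^{-1/2}.$$
For $R$ large enough, every such mixture therefore has $\mathcal L\ge ck^{-1-1/q}$.

**Step 3: a finite data set.** Each of $g^2$, $gy$ and $y^2$ is an average of indicators of intersections of two sets, each a half-space or a superlevel set of $y$. These intersections form a VC class. By the uniform law of large numbers, there is a finite sample $z_1,\dots,z_T$ on which the bound of Step 2 holds for all $g$, with half the constant. Almost surely, no sampled hyperplane of the second kind contains a vertex of $\Sigma$.

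Choose finitely many customers $\theta$ in the relative interior of $\Sigma$, off all sampled hyperplanes. Place a fraction $1/(2D)$ of them so close to each vertex that no hyperplane of the second kind separates them from it. Let the other half approximate the uniform distribution. In each period, every customer makes one purchase, choosing the first product exactly when $\theta^\top z_t>0$.

The resulting sales fractions can be made arbitrarily close to $y(z_t)$. So $\mathsf{SQ}(g)\ge c_Dk^{-1-1/q}$ for all these mixtures, and by continuity for all mixtures of at most $k$ types.

Each customer is the type $\lim_{a\to\infty}f(a\theta)$. The vector of sales fractions thus lies in $\mathcal G$ and minimizes both losses. Its positive entries are at least $1/(2D)$: offer-sets of the first kind have shares $1$ and $0$, and any open half-space that meets $\Sigma$ contains a vertex. Finally, $\mathsf{SQ}^*=0$, and Pinsker's inequality gives $\mathsf{NLL}(g)-\mathsf{NLL}^*\ge2\,\mathsf{SQ}(g)$. $\square$

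### A.5. Proof of Theorem 3: Uniform log-likelihood rate

**A.5.1. Upper bound.** Let $\Gamma(g)=\prod_ig_i^{p_i}=e^{-\mathsf{NLL}(g)}$, which is homogeneous of degree one. Fix $k\ge1$ and write $g=g^{(k-1)}$, $x=x^{(k)}$, $f=f^{(k)}$ and $\delta=1/(k+1+m)$.

The optimality of $f$ and the arithmetic-geometric mean inequality give
$$\sum_ip_i\frac{f_i}{x_i}\ge\sum_ip_i\frac{g_i^*}{x_i}\ge\frac{\Gamma(g^*)}{\Gamma(x)}\ge\frac{\Gamma(g^*)}{\Gamma(g)}.$$
The last step holds because $x$ lies in the convex hull over which $g$ is optimal.

Since $f\le m\,g^{(0)}$, we have $g+\delta f\le x/(1-\beta_k)$. Using $\log(1+a)\ge2a/(2+a)$ for $a\ge0$, we get
$$\log\frac{\Gamma(g+2\delta f)}{\Gamma(g)}\ge\sum_ip_i\frac{2\delta f_i}{g_i+\delta f_i}\ge2\delta(1-\beta_k)\frac{\Gamma(g^*)}{\Gamma(g)}.$$

Put $r_k=\Gamma(g^{(k)})/\Gamma(g^*)$. The mixture $(g+2\delta f)/(1+2\delta)$ is available to the proportions update. Together with $e^a\ge1+a$, this gives
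$$(1+2\delta)\,r_k\ge r_{k-1}+2\delta(1-\beta_k).$$

We claim that $r_k\ge1-2\beta_{k+1}=(k+2)/(k+2+2m)$, which is the stated bound. For $k=0$ it follows from $r_0\ge1/m$. Inductively,
$$1-r_k\le2\beta_k\frac{1+\delta}{1+2\delta}=2\beta_k\frac{k+2+m}{k+3+m}\le2\beta_k\frac{k+1+2m}{k+2+2m}=2\beta_{k+1}.$$

**A.5.2. Lower bound.** Let $K=2k$. In each period, all sales go to one product. There are $K$ *rare* periods, in which that product has probability $f_1,\dots,f_K$ under a type $f$. There are also *common* periods, in which its average probability is $\bar f$. We arrange two properties:

(i) For each $i$, some type has $f_i=\bar f=1$.

(ii) Every type has an index $i(f)$ with $\sum_{i\ne i(f)}f_i\le(6K/m)(1-\bar f)$.

Property (ii) passes to limits, so it suffices to check it for finite $\omega$.

*Case $m\ge3$.* Let $\omega=(a,b)$ and $m'=\lfloor(m-1)/2\rfloor$. Use one common period, with probability $\Lambda(a)$. In rare period $i$, the purchased product has utility $0$, and there are $m'$ competitors with each of the utilities $-a\pm4(b-ia)$. Sending $\omega$ to infinity along $(1,i)$ gives (i).

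If $a>0$, all but at most one $i$ have $|b-ia|\ge a/2$, and hence $f_i\le1/(1+m'e^a)$. If $a\le0$, every $f_i$ is at most $1/(1+m')$. In both cases, all but at most one $i$ satisfy
$$f_i\le\frac{2}{1+m'}\big(1-\Lambda(a)\big)\le\frac4m(1-\bar f).$$

*Case $m=2$.* Identify $\omega\in\mathbb R^3$ with a polynomial $H$ of degree at most two. Rare period $i$ has probability $\Lambda(H(i))$. The $K+1$ common periods have probabilities $\Lambda(-H(x))$ for $x=\frac12,\frac32,\dots,K+\frac12$. Large multiples of $\frac1{16}-(x-i)^2$ give (i).

For all but at most one $i$, the polynomial $H$ is monotone on $[i-\frac12,i+\frac12]$. For these $i$,
$$f_i\le\Lambda(H(i-\tfrac12))+\Lambda(H(i+\tfrac12)).$$
Summing gives the bound $2(K+1)(1-\bar f)\le3K(1-\bar f)$, which is (ii).

*Bounding the gap.* Put $A=m/(12k)$. Give the rare periods the total sales share $\gamma=2A/(5+6A)$, which is rational, and use equal counts within each group. Mixing the $K$ types from (i) equally shows that $\mathsf{NLL}^*\le\gamma\log K$.

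Let $g$ be a mixture of at most $k$ types, with average probability $\bar g$ on the common periods. Choose a set $B$ of exactly $k$ indices containing $i(f)$ for each of its types. Put $x=(1-\bar g)/A$. By (ii),
$$\sum_{i\notin B}g_i\le x,\qquad\sum_{i\in B}g_i\le1+x.$$
Apply Jensen's inequality to these two groups and to the common periods, and use $-\log\bar g\ge1-\bar g$. This gives
$$\mathsf{NLL}(g)-\mathsf{NLL}^*\ge(1-\gamma)Ax-\frac\gamma2\log\big(4x(1+x)\big).$$

The inequality $\log a\le a-1$, applied to $4(1+A)x$ and to $1+x$, yields
$$\log\big(4x(1+x)\big)\le(5+4A)x-1-\log(1+A).$$
By the choice of $\gamma$, the terms in $x$ cancel. Since $A\ge\log(1+A)$,
$$\mathsf{NLL}(g)-\mathsf{NLL}^*\ge\frac{A\,\big(1+\log(1+A)\big)}{5+6A}\ge\frac16\log(1+A).\qquad\square$$
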